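# Complexity of Infimal Superlanguages Observable under Several Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regular specification, a regular plant and one observation mask, the infimal prefix-closed and observable superlanguage is regular, with exponential worst-case state complexity. We ask what happens when observability of all events is required under several masks at once. For the plant $\Sigma^*$ and a specification with $n$ states, $2^n-1$ states suffice for any number of masks, although applying the one-mask operations of $k$ projections in turn can produce a tower of $k$ exponentials. For general regular plants, we classify all families of masks over all alphabets. Either the superlanguage is always regular, or its worst-case membership problem is complete for PSPACE, for EXPTIME, or for the recursively enumerable sets. A simple test on the masks determines the case.

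## I. Introduction

A supervisor that watches a plant through a mask can enforce only observable languages [4]. The least behavior it can enforce while allowing a specification $K$ is the infimal prefix-closed and observable superlanguage of $K$. Rudie and Wonham [11] and Kumar and Shayman [6] gave formulae for this language, which reduce an arbitrary plant to the plant $\Sigma^*$. Masopust [7] proved that its worst-case state complexity wrt $\Sigma^*$ is $\Theta(2^n)$.

Suppose now that there are several supervisors with different sensors, any one of which may be put in charge, and that the controlled behavior must not depend on the choice. The behavior must then be observable under each of their masks. This is the *local observability* of Takai, Kumar and Ushio [13], in the case where every supervisor controls every event. Cai, Zhang and Wonham [3] computed supremal sublanguages for a stronger property by applying a one-mask algorithm to the masks in turn. Infimal superlanguages exist for local observability itself, but we know of no study of their complexity.

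The closest results concern common knowledge. Van der Meyden [8] showed that checking it under perfect recall is PSPACE-complete in synchronous environments and undecidable in asynchronous ones. Berwanger and van den Bogaard [1] showed that synchronous games in which two players must agree on one final decision characterize the context-sensitive languages. We borrow their idea of encoding a computation as a chain of indistinguishable strings. Our setting differs in two ways. The masks and the alphabet are prescribed, so a reduction cannot choose them. Moreover, a chain may use only strings that already belong to the language being defined. The second difference produces an EXPTIME case.

*Our contribution:* For a specification with $n$ states and any family of masks, we construct a DFA with at most $2^n-1$ states for the infimal superlanguage wrt $\Sigma^*$. In contrast, one round of one-mask operations for $k$ projections can require a tower of $k$ exponentials, even with NFAs.

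Our main result concerns arbitrary regular plants. Call two elements of $\Sigma\cup\{\varepsilon\}$ adjacent if some mask gives them the same image, and let $Z$ be the set of events connected to $\varepsilon$. The first applicable row of the following table is the *type* of the family.

| Type | Condition | Infimal superlanguage |
|---|---|---|
| I | One mask is coarser than all the others, or the family contains the projection onto $\{a\}$ for every $a\in\Sigma$ | always regular |
| II | $Z$ has at most one event | in PSPACE, can be complete |
| III | Some mask erases all of $Z$ | in EXPTIME, can be complete |
| IV | No mask erases all of $Z$ | recursively enumerable, can be complete |

Each lower bound holds for every family of its type, with a fixed specification, a fixed plant and no additional events.

## II. Preliminaries

We use standard notions of automata and complexity theory [12]. DFAs may be incomplete. We write $\overline K$ for the prefix closure of $K$, $s^{-1}K=\{w\mid sw\in K\}$, and $\Sigma_\varepsilon=\Sigma\cup\{\varepsilon\}$. Completeness for PSPACE and EXPTIME refers to logarithmic-space reductions. Completeness for RE, the recursively enumerable sets, refers to computable many-one reductions. We put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

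A *mask* is a morphism $P\colon\Sigma^*\to\Delta^*$ that maps each event to a letter or to $\varepsilon$. In the latter case it *erases* the event. A *projection* is a mask that fixes every event it does not erase, and $\pi_a$ is the projection erasing all events but $a$. The *kernel* $\sim_P$ is the equivalence $P(x)=P(y)$ on $\Sigma_\varepsilon$. Masks with the same kernel confuse the same strings, and we identify them.

Throughout, $\mathcal P$ is a nonempty family of masks, the plant $L$ is regular and prefix-closed, and the specification $K\subseteq L$ is regular and nonempty. A prefix-closed language $M\subseteq L$, not necessarily regular, is *$\mathcal P$-observable* wrt $L$ if, for all $P\in\mathcal P$, $a\in\Sigma$ and $s,t\in\Sigma^*$,
$$sa\in M,\quad t\in M,\quad ta\in L,\quad P(s)=P(t)\quad\Longrightarrow\quad ta\in M.\tag{1}$$
Read as a rule for adding strings, (1) preserves prefix-closedness. The closure of $\overline K$ under this rule is therefore the infimal prefix-closed and $\mathcal P$-observable superlanguage of $K$. We denote it by $\mathrm{infO}(K,L,\mathcal P)$.

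The *confusion graph* $H$ has vertex set $\Sigma_\varepsilon$, and distinct $x,y$ are adjacent if $x\sim_P y$ for some $P\in\mathcal P$. Let $Z$ be the set of events in the component of $\varepsilon$. A mask of $\mathcal P$ is *coarsest* if its kernel contains the kernels of all masks of $\mathcal P$.

The *height* of a string is the number of its occurrences of events outside $Z$. A mask $P\in\mathcal P$ neither erases such an event nor confuses it with an event of $Z$. Hence strings with equal images have equal heights. For the same reason, if $s$ and $s'$ have equal heights and neither ends with an event of $Z$, then
$$P(sv)=P(s'v')\iff P(s)=P(s')\text{ and }P(v)=P(v').\tag{2}$$

## III. Known and Preliminary Results

For one mask, write $\Phi_P(K)=\mathrm{infO}(K,\Sigma^*,\{P\})$. The formula of Kumar and Shayman [6], recalled in [7], gives
$$\mathrm{infO}(K,L,\{P\})=\Phi_P(K)\cap L.\tag{3}$$
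For a nonempty prefix-closed $M$ and an event $c$, it also gives
$$wc\in\Phi_P(M)\iff w\in\Phi_P(M)\text{ and }vc\in M\text{ for some }v\text{ with }P(v)=P(w).\tag{4}$$
In particular, $P(\Phi_P(M))=P(M)$.

Observability wrt $\Sigma^*$ amounts to the familiar compatibility of a supervisor's automaton with its mask.

**Lemma 1.** *A prefix-closed $M$ is $\{P\}$-observable wrt $\Sigma^*$ if and only if $(sx)^{-1}M=(sy)^{-1}M$ whenever $x,y\in\Sigma_\varepsilon$, $x\sim_P y$ and $sx,sy\in M$.*

*Proof.* If $M$ is observable, induction on $|w|$ shows that $sxw\in M$ implies $syw\in M$.

Conversely, assume the condition. We show by induction on $|s|+|t|$ that strings $s,t\in M$ with $P(s)=P(t)$ have equal quotients. If one of them ends with an erased event, deleting that event does not change its quotient. Otherwise both are empty, or $s=s'a$ and $t=t'b$ with $P(s')=P(t')$ and $a\sim_P b$. In the latter case, induction gives $s'b\in M$ and $(s'b)^{-1}M=t^{-1}M$. The condition gives $(s'b)^{-1}M=s^{-1}M$. ∎

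The next lemma expresses the chain argument of [1], [8] in our terms.

**Lemma 2.** *Let $D_0\subseteq D\ne\emptyset$ be regular, and let $\sigma\in\Sigma$. Assume that $P(s)\ne P(t)$ whenever $P\in\mathcal P$, $s\sigma\in\overline D$ and $t\in D$. Let $D_1$ be the set of strings joined to $D_0$ by a chain in $D$ in which any two consecutive strings have equal images under some mask of $\mathcal P$. Then $\overline D\cap D\sigma=\emptyset$ and*
$$\mathrm{infO}(\overline D\cup D_0\sigma,\ \overline D\cup D\sigma,\ \mathcal P)=\overline D\cup D_1\sigma .$$

*Proof.* Disjointness is the assumption for $s=t$. Applying (1) along chains gives the inclusion $\supseteq$. It remains to show that the right-hand side satisfies (1). If $ta\notin\overline D$ in (1), then $a=\sigma$ and $t\in D$. By the assumption, $s\sigma\notin\overline D$. Thus $s\in D_1$, and hence $t\in D_1$. ∎

## IV. State Complexity

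In this section the plant is $\Sigma^*$. We first show that additional masks do not increase the exponential bound.

**Theorem 3 (Upper bound).** *If $K$ is marked by a DFA with $n$ states, then $\mathrm{infO}(K,\Sigma^*,\mathcal P)$ is marked by a DFA with at most $2^n-1$ states. This DFA is computable in time $2^n$ times a polynomial in the input size.*

*Proof.* Let $(Q,\Sigma,\delta,q_0,Q)$ be a DFA for $\overline K$ with $|Q|\le n$. For nonempty $X\subseteq Q$, put $\Gamma(X)=\{x\in\Sigma_\varepsilon\mid\delta(X,x)\ne\emptyset\}$. Write $x\approx_X y$ if $x$ and $y$ are connected in the subgraph of $H$ induced by $\Gamma(X)$. For $y\in\Gamma(X)$, let
$$X\cdot y=\bigcup_{x\approx_X y}\delta(X,x).$$
Since $X\subseteq X\cdot\varepsilon$, iterating $X\mapsto X\cdot\varepsilon$ reaches a fixed point $\mathrm{cl}(X)$ within $n$ steps.

Let $\mathcal B$ be the DFA whose states are the nonempty fixed points, all marked. Its initial state is $\mathrm{cl}(\{q_0\})$, and an event $a\in\Gamma(X)$ leads from $X$ to $\mathrm{cl}(X\cdot a)$. It meets the bounds on size and time.

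For $s\in\overline K$, the state reached by $s$ contains $\delta(q_0,s)$, so $K\subseteq L(\mathcal B)$. If $x,y\in\Gamma(X)$ and $x\sim_P y$, then $x$ and $y$ lead from $X$ to the same state. This includes the case $y=\varepsilon$, because $X\cdot\varepsilon=X$. By Lemma 1, $L(\mathcal B)$ is $\mathcal P$-observable.

Let $N\supseteq K$ be prefix-closed and $\mathcal P$-observable. Say that $s$ *covers* $X$ if $s^{-1}N$ contains every string generated from a state of $X$. In that case $sx$ belongs to $N$ and covers $\delta(X,x)$, for each $x\in\Gamma(X)$. Lemma 1, applied along a path, gives $(sx)^{-1}N=(sy)^{-1}N$ for $x\approx_X y$. Thus $sy$ covers $X\cdot y$. Taking $y=\varepsilon$ repeatedly shows that $s$ covers $\mathrm{cl}(X)$. By induction, every $s\in L(\mathcal B)$ covers the state it reaches, and so $s\in N$. ∎

The order $2^n$ is attained with one projection [7].

The same language is the limit of the sequence obtained by applying the operations $\Phi_P$ in turn. We now show that the terms of this sequence can be far more complex than its limit.

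A *diagonal family* for $M$ is a family of pairs $(x_i,y_i)$ such that $x_iy_j\in M$ if and only if $i=j$. It is a fooling set, so its size is a lower bound on the number of states of every NFA for $M$ [2].

Let $a,b,u,t$ be new events. Let $\mathcal C$ be the DFA
$$0\xrightarrow{u}1\xrightarrow{a}2\xrightarrow{a}3\xrightarrow{u}4\xrightarrow{b}5\xrightarrow{b}6\xrightarrow{t}7$$
with initial state $0$, self-loops under $\Sigma\cup\{a,b\}$ at states $0$ and $3$, and self-loops under $\Sigma$ at states $2$ and $5$. All states are marked. For $w\in L(\mathcal C)$, let $\mathrm{sel}(w)$ be the string read by the self-loops at $2$ and $5$. For a nonempty prefix-closed $M\subseteq\Sigma^*$, put
$$W(M)=\{w\in L(\mathcal C)\mid \mathrm{sel}(w)\in M\}.$$
A DFA for $M$ with $n$ states gives a DFA for $W(M)$ with at most $4n+4$ states.

**Lemma 4.** *Let $M\subseteq\Sigma^*$ be nonempty and prefix-closed.*

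1. *If $P'$ extends a projection $P$ by observing $a,b,u,t$, then $\Phi_{P'}(W(M))=W(\Phi_P(M))$.*
2. *Let $R$ be the projection erasing only $u$ and $t$. If $M$ has a diagonal family of size $2m$, $m\ge1$, then $\Phi_R(W(M))$ has one of size $\binom{2m}{m}$.*

*Proof.* 1) Both languages are prefix-closed and contain $\varepsilon$. Let $w$ belong to both, and let $c$ be an event. Every $v\in L(\mathcal C)$ with $P'(v)=P'(w)$ reaches the same state of $\mathcal C$ as $w$. If $c$ is undefined there, then $wc$ belongs to neither language, by (4).

Suppose that $c$ is read by a self-loop at $2$ or $5$. As $v$ varies, $\mathrm{sel}(v)$ ranges over all strings $z$ with $P(z)=P(\mathrm{sel}(w))$. By (4), membership of $wc$ in either language means that $zc\in M$ for one such $z$.

In the remaining case, $\mathrm{sel}(wc)=\mathrm{sel}(w)$, so $wc\in W(\Phi_P(M))$. Since $w\in\Phi_{P'}(W(M))$, some $v\in W(M)$ has $P'(v)=P'(w)$. Then $vc\in W(M)$, and so $wc\in\Phi_{P'}(W(M))$.

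2) For sets $S,T$ of $m$ indices each, let
$$X_S=a\prod_{i\in S}(x_ia),\qquad Y_T=b\prod_{j\in T}(y_jbt).$$
Apply (4) to each prefix $wc$ of $X_SY_T$. If $c\ne t$, then $v=R(w)$ is a witness, because $vc$ stays in state $0$. If $c$ is the $t$ following $y_jb$, a witness must read some $x_i$, $i\in S$, in state $2$ and this $y_j$ in state $5$. A witness therefore exists exactly when $x_iy_j\in M$ for some $i\in S$, that is, when $j\in S$. Hence $X_SY_T\in\Phi_R(W(M))$ if and only if $T\subseteq S$, which means $T=S$. ∎

**Theorem 5 (Lower bound for compositions).** *For all $k\ge1$ and $m\ge3$, there are projections $P_1,\dots,P_k$ over $4k+2$ events and a language $K$ of state complexity at most $4^k(2m+3)$ such that every NFA for $\Phi_{P_k}\cdots\Phi_{P_1}(K)$ has at least $\exp_k(m)$ states.*

*Proof.* The language $K_0=\overline{\{c^{2m-1}d\}}$ has a DFA with $2m+1$ states and the diagonal family $(c^i,c^{2m-1-i}d)$, $0\le i<2m$. Let $K_j=W(K_{j-1})$, using new events $a_j,b_j,u_j,t_j$, and let $P_j$ erase only $u_j$ and $t_j$. Then $K=K_k$ satisfies the size bound.

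Put $M_j=\Phi_{P_j}\cdots\Phi_{P_1}(K_j)$, taken over the alphabet of $K_j$. Part 1 of Lemma 4 gives $M_j=\Phi_{P_j}(W(M_{j-1}))$. Since $\binom{2\ell}{\ell}\ge2\cdot2^\ell$ for $\ell\ge3$, part 2 and induction give a diagonal family of size $2\exp_j(m)$ for $M_j$. ∎

By Theorem 3, $\exp_k(n)$ states suffice for such a composition when $K$ has $n$ states. For each fixed $k$, the height of the tower is thus exact.

## V. Membership Complexity

We now allow arbitrary plants and prove the classification stated in Section I. If $|Z|\le1$, some mask erases all of $Z$. Families of types II and III therefore have a mask erasing $Z$, and they have no coarsest mask.

**Theorem 6 (Upper bound).** *The language $M=\mathrm{infO}(K,L,\mathcal P)$ is regular for type I, in PSPACE for type II, in EXPTIME for type III, and in RE for type IV.*

*Proof.* Rule (1) enumerates $M$, which settles type IV.

*Type I.* If $P$ is coarsest, then (1) for $P$ implies (1) for every mask, and (3) applies. Suppose that $\mathcal P$ contains every $\pi_a$. Let $n_a\in\mathbb N\cup\{\infty\}$ be the supremum, over $s\in M$, of the number $|s|_a$ of occurrences of $a$. If $t\in M$, $ta\in L$ and $|t|_a<n_a$, then some $sa\in M$ has $|s|_a=|t|_a$, and so $ta\in M$. Hence
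$$M=\{s\in L\mid |s|_a\le n_a\text{ for all }a\in\Sigma\},$$
which is regular.

*Type III.* Let $P_0\in\mathcal P$ erase $Z$, so that $|P_0(s)|$ is the height of $s$. A *fact* is a pair $(o,a)\in P_0(\Sigma^*)\times\Sigma$, and its *level* is $|o|$. It is *true* if $sa\in M$ for some $s$ with $P_0(s)=o$. It is *initial* if the same holds with $\overline K$ in place of $M$. For a set $F$ of facts, let
$$L_F=\{t\in L\mid (P_0(s),a)\in F\text{ for every prefix }sa\text{ of }t\}.$$
By (1) for $P_0$,
$$M=L_F\quad\text{when }F\text{ is the set of true facts.}\tag{5}$$

Call $F$ *closed* if it contains the initial facts and contains $(P_0(t),a)$ whenever $sa,t\in L_F$, $ta\in L$ and $P(s)=P(t)$ for some $P\in\mathcal P$. The true facts form a closed set. For every closed $F$, the language $L_F$ is a prefix-closed and $\mathcal P$-observable superlanguage of $K$, so $F$ contains all true facts. Thus the true facts form the least closed set.

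Since $s$ and $t$ have equal heights, deriving a fact of level at most $\ell$ uses only facts of level at most $\ell$. There are $2^{O(\ell)}$ of them, and we add them one at a time. Each test asks whether two DFAs mark strings with equal $P$-images, which is reachability in a product automaton. The DFAs store a state of the plant and an observation of length at most $\ell$. The total time is $2^{O(\ell)}$, and (5) then decides membership of strings of length $\ell$.

*Type II.* We keep this notation. For $a\notin Z$, put $M_a=M$. If $Z=\{z\}$, let $M_z$ consist of the strings of $M$ that do not end with $z$. Define a graph $G_{\ell,a}$ on the observations of length $\ell$ by joining $P_0(s)$ and $P_0(t)$ whenever $s,t\in M_a$, $sa,ta\in L$ and $P(s)=P(t)$ for some $P\in\mathcal P$.

A fact $(o,a)$ is true exactly when $o$ is connected in $G_{|o|,a}$ to some $o'$ with $(o',a)$ initial. Indeed, truth passes along edges by (5) and (1). Conversely, every application of (1) gives an edge. For $a=z$, first delete the trailing $z$'s from $s$ and $t$. The shortened strings have equal $P$-images by (2), and $z$ can follow both of them in $L$.

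Rank the facts by level, and within a level rank the facts for $z$ below the others. By (5), the set $\{s\in M_a\mid P_0(s)=o,\ sa\in L\}$ depends only on $L$ and on the facts $(o'',c)$ that have lower rank than $(o,a)$ and in which $o''$ is a prefix of $o$. Given these $O(\ell)$ truth values, the set has a DFA of polynomial size.

Edges can therefore be tested in polynomial time with recursive calls of lower rank. Initial facts can be tested directly. Connectivity takes polynomial space by Savitch's algorithm. The recursion has depth at most $2\ell+2$, so the total space is polynomial. ∎

For the lower bounds, we first construct a code in which each of two masks sees one component of a pair.

**Lemma 7.** *Let $\mathcal P$ be of type II or III, and let $\Gamma$ be an alphabet. There are distinct $P_1,P_2\in\mathcal P$, with $P_1$ erasing $Z$, and strings $\langle x,y\rangle$ for $x,y\in\Gamma$ with the following properties. The strings have the same positive height and end outside $Z$. For $P\in\mathcal P$, the equality $P\langle x,y\rangle=P\langle x',y'\rangle$ is equivalent to*

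- *$x=x'$, if $P=P_1$;*
- *$y=y'$, if $P=P_2$;*
- *$x=x'$ and $y=y'$, otherwise.*

*Proof.* Order $\mathcal P$ by inclusion of kernels. Let $P_1$ be a maximal mask above one that erases $Z$. As no mask is coarsest, there is another maximal mask $P_2$, and there is an event $\#\notin Z$. Put $c(x)=x\#$ for $x\in Z\cup\{\varepsilon\}$, and $c(x)=x$ for the other events.

For $i=1,2$, list all pairs $(x_j,y_j)$ of $\sim_{P_i}$, and let $0_i=\prod_jc(x_j)$ and $1_i=\prod_jc(y_j)$. By (2), $P(0_i)=P(1_i)$ if and only if $\sim_P$ contains $\sim_{P_i}$. By maximality, this means $P=P_i$.

Fix a binary code for $\Gamma$ of constant positive length. Let $\langle x,y\rangle$ be the code of $x$ written with $0_2,1_2$, followed by the code of $y$ written with $0_1,1_1$. The claim follows from (2). ∎

Reserve an end marker $\dashv$ in $\Gamma$. For strings $x,y$ of the same length $\ell$ that do not contain it, put
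$$[x,y]=\langle x_1,y_1\rangle\cdots\langle x_\ell,y_\ell\rangle\langle\dashv,\dashv\rangle.$$
A relation $R$ between strings of equal length is *synchronous* if a finite automaton reading the strings in parallel recognizes it. In that case $D_R=\{[x,y]\mid(x,y)\in R\}$ is regular. Applying (2) block by block gives two properties, for $P\in\mathcal P$ and $u,u'\in Z^*$:

- **(a)** If $P([x,y]u)=P([x',y']u')$, then $x=x'$ or $y=y'$.
- **(b)** If $sa\in\overline{D_R}$ for some event $a$, then $P(s)\ne P([x,y]u)$.

For (b), equality would force $s$ to contain a complete block $\langle\dashv,\dashv\rangle$, and nothing follows that block in $\overline{D_R}$.

**Theorem 8 (Lower bound, types II and III).** *For every family $\mathcal P$ of type II there are $K$ and $L$ such that $\mathrm{infO}(K,L,\mathcal P)$ is PSPACE-hard. For every family of type III there are $K$ and $L$ such that it is EXPTIME-hard.*

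*Proof.* *Type II.* Take a deterministic linear bounded automaton with a PSPACE-complete language, whose accepting configurations have no successors. Let $R$ relate each configuration to itself and to its successor. Let $D_0=\{[x,x]\mid x\text{ is accepting}\}$. By (b), Lemma 2 applies to $D_R$ with any event $\sigma$.

In each pair of $R$, either both configurations lead to acceptance or neither does. By (a), this property is constant along chains. Conversely, a move from $x$ to $y$ gives the chain $[x,x],[x,y],[y,y]$. Thus $[x,x]\sigma$ belongs to the infimal language exactly when $x$ leads to acceptance.

*Type III.* Take an alternating linear bounded automaton with an EXPTIME-complete language [5] and at most two successors per configuration. The set $T$ of configurations from which it accepts is the least set that contains the accepting configurations and is closed under clauses $x\leftarrow x_1\wedge x_2$. A universal configuration $x$ has one clause listing its successors. An existential one has a clause with $x_1=x_2$ for each successor. We may assume that every initial configuration has a clause.

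Fix distinct events $\mathsf r,\mathsf b\in Z$. We build a graph in which each edge $e$ has a label $w_e\in\{\mathsf r,\mathsf b,\mathsf{rb},\mathsf{br}\}$. Some edges have only one end, and we call them *sources*. Each configuration is a vertex with a source labeled $\mathsf b$. Accepting configurations also have a source labeled $\mathsf r$. For each clause $x\leftarrow x_1\wedge x_2$, add new vertices $f_i,g_i,h_i$ for $i=1,2$, a source labeled $\mathsf r$ at $g_1$, and the undirected edges
$$x_i\overset{\mathsf{rb}}{\longleftrightarrow}f_i\overset{\mathsf b}{\longleftrightarrow}g_i\overset{\mathsf{br}}{\longleftrightarrow}h_i\quad(i=1,2),\qquad h_1\overset{\mathsf r}{\longleftrightarrow}g_2,\qquad h_2\overset{\mathsf r}{\longleftrightarrow}x .$$

Name each vertex and edge by a string with four tracks, holding its role and the configurations $x,x_1,x_2$. For a configuration $x$ and its sources, use $x,x,x$. The incidence relation $R$ between vertices and edges is then synchronous, and the role of an edge determines its label. Hence the following languages are regular:
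$$L=\overline{\{[v,e]w_e\mid(v,e)\in R\}},\qquad K=\overline{D_R}\cup\{[v,e]w_e\mid e\text{ is a source at }v\}.$$

A *coloring* $C$ assigns a subset of $\{\mathsf r,\mathsf b\}$ to each vertex. It is *stable* if it satisfies two conditions:

- $C(v)$ contains the labels of the sources at $v$.
- For every edge $e$ with ends $v,v'$ and every prefix $u$ of $w_e$, we have $u\in C(v)^*$ if and only if $u\in C(v')^*$.

Put $M_C=\overline{D_R}\cup\{[v,e]u\in L\mid u\in C(v)^*\}$.

If $C$ is stable, then $M_C$ is prefix-closed, contains $K$ and satisfies (1). To check (1), suppose that $ta\notin\overline{D_R}$, so that $t=[v',e']u'$ with $u'\in C(v')^*$. By (b), $s=[v,e]u$ with $ua\in C(v)^*$. By (a), $v=v'$ or $e=e'$. In the first case $a\in C(v')$. In the second, $u=u'$ because no label repeats an event, and stability gives $u'a\in C(v')^*$. In both cases $ta\in M_C$.

Conversely, let $M=\mathrm{infO}(K,L,\mathcal P)$, and let $C(v)$ be the set of events $a$ such that $[v,e]ua\in M$ for some $e$ and $u$. Rule (1) for $P_1$ gives $M=M_C$, by induction on $|u|$. Rule (1) for $P_2$ shows, by the same induction, that $[v,e]u\in M$ implies $[v',e]u\in M$ for the other end $v'$ of $e$. So $C$ is stable.

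Consequently, for an edge $e$ labeled $\mathsf r$ at a configuration $x$, we have $[x,e]\mathsf r\in M$ if and only if $\mathsf r\in C(x)$ for every stable $C$. It remains to show that this holds exactly when $x\in T$.

In a stable coloring, accepting configurations have $\mathsf r$. If $x_1$ and $x_2$ have $\mathsf r$, then $\mathsf b$ passes to $f_i$ and $g_i$ for both $i$. Then $\mathsf r$ passes from $g_1$ through $h_1,g_2,h_2$ to $x$. Thus every configuration in $T$ has $\mathsf r$.

For the converse, consider the following coloring.

- Every configuration has $\mathsf b$, and it has $\mathsf r$ exactly when it is in $T$.
- The vertex $f_i$ has both colors if $x_i\in T$, and none otherwise.
- The vertices $g_i$ and $h_i$ have $\mathsf b$ exactly when $x_i\in T$.
- The vertex $g_1$ has $\mathsf r$, and $h_2$ has $\mathsf r$ exactly when $x\in T$.
- The vertices $h_1$ and $g_2$ have $\mathsf r$ exactly when $x_1\in T$ or $\{x_2,x\}\subseteq T$.

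Stability is immediate except on the edges labeled $\mathsf{br}$. If $x_i\notin T$, neither $g_i$ nor $h_i$ has $\mathsf b$, and their edge imposes no condition. If $x_1\in T$, both $g_1$ and $h_1$ have both colors. If $x_2\in T$, then $x_1\in T$ implies $x\in T$, so $g_2$ and $h_2$ have the same colors. The coloring is thus stable, and it gives $\mathsf r$ to no configuration outside $T$. ∎

For type IV, every event may be connected to $\varepsilon$, and height is then of no use. Instead, we set one event aside and encode numbers by the lengths of observations.

**Lemma 9.** *A family $\mathcal P$ of type IV satisfies one of the following conditions.*

- **(A)** *There is $\Sigma'\subsetneq\Sigma$ such that $\Sigma'\cup\{\varepsilon\}$ induces a connected subgraph of $H$ and no mask erases all of $\Sigma'$.*
- **(B)** *$\Sigma=\{a,b\}$, and $\mathcal P$ consists of $\pi_a$, the mask $\lambda$ mapping $a$ and $b$ to the same letter, and possibly the identity.*

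*Proof.* If $Z\ne\Sigma$, take $\Sigma'=Z$. Otherwise $H$ is connected and no mask erases all events. The set $\Sigma\setminus\{c\}$ then satisfies (A) whenever $H-c$ is connected and $\pi_c\notin\mathcal P$.

Let $a\ne\varepsilon$ be a leaf of a spanning tree of $H$. We are done unless $\pi_a\in\mathcal P$, in which case $H-a$ is complete. Since $\mathcal P$ is not of type I, $\pi_b\notin\mathcal P$ for some $b\ne a$. The graph $H-b$ is connected unless $b$ is the only neighbor of $a$.

In that last case no mask erases $a$, so $\pi_c\notin\mathcal P$ for all $c\ne a$. Any third event $c$ then gives (A). If there is no third event, the only masks that do not erase $a$ are the three listed in (B), and the edge between $a$ and $b$ comes from $\lambda$. ∎

A *ray* is a set $\{(p_0,r_0)+m(p_1,r_1)\mid m\in\mathbb N\}\subseteq\mathbb N^2$ with $0<p_i<r_i\le5p_i$ for $i=0,1$. Two points of a set $E\subseteq\mathbb N^2$ are *linked* if they are joined by a chain in $E$ whose consecutive points agree in a coordinate.

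**Lemma 10.** *There are a finite disjoint union of rays $E$ and a finite $E_0\subseteq E$ such that*

1. *the set of points of $E$ linked to $E_0$ is RE-hard, and*
2. *the map $(p,r)\mapsto\mu r+\nu p$ is injective on $E$ for all $\mu\in\{1,\dots,|\Sigma|\}$ and $\nu\in\{-1,1\}$.*

*Proof.* Take a deterministic two-counter machine whose halting problem, as a set of initial configurations, is RE-complete [10]. Assume that it makes at least one move, changes state at every move, and halts in a unique state after emptying its counters.

Number the states $0,\dots,Q-1$, and use Minsky's encoding of the counter values $i,j$ by $n=2^i3^j$. The instructions multiply, divide or test divisibility by $2$ or $3$, and they make sense for all $n\ge1$. They are described by rules $e\in\{0,\dots,J-1\}$ of the form
$$(q,\ cm+d)\to(q',\ c'm+d'),\qquad m\ge0,$$
where $q\ne q'$ and $c,d,c',d'\in\{1,2,3\}$.

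Form a bipartite graph by joining each rule instance $(e,m)$ to its two configurations. The halting configuration has no successor. By determinism, a configuration is connected to it exactly when the machine reaches it from that configuration.

Put $N=|\Sigma|QJ$. Represent $(q,n)$ by $p=Nn+q$, and $(e,m)$ by $r=4N(m+1)+Qe$. Both representations are injective. Let $E$ be the set of edges $(p,r)$, and let $E_0$ be the set of edges at the halting configuration. Mapping an initial configuration to the edge joining it to its first move proves 1).

Each side of each rule contributes one ray, with $N\le p_i<4N\le r_i<5N$. Since $q\ne q'$, the pair $(e,q)$ identifies the ray.

For 2), we have $\mu r+\nu p\equiv\mu Qe+\nu q\pmod N$. The numbers $\mu Qe+\nu q$ are distinct for distinct pairs $(e,q)$ and lie among at most $N$ consecutive integers. The value of $\mu r+\nu p$ thus determines the ray. Along a ray the value strictly increases, because $r_1>p_1$. ∎

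**Theorem 11 (Lower bound, type IV).** *For every family $\mathcal P$ of type IV there are $K$ and $L$ such that $\mathrm{infO}(K,L,\mathcal P)$ is RE-hard.*

*Proof.* In each case of Lemma 9 we define strings $\omega(p,r)$ for $0<p<r\le5p$. We then encode the point $(p,r)=(p_0,r_0)+m(p_1,r_1)$ of $E$ by
$$w_{p,r}=\omega(p_0,r_0)\,\omega(p_1,r_1)^m .$$
The sets $D$ and $D_0$ encoding $E$ and $E_0$ are regular. By Lemmas 2 and 10, it suffices to verify three conditions:

- **(i)** Points that agree in a coordinate have encodings confused by some mask.
- **(ii)** Points whose encodings are confused by a mask agree in a coordinate.
- **(iii)** The assumption of Lemma 2 holds for some $\sigma$.

*Case (A).* Choose $P_1\in\mathcal P$ whose set $Z_1$ of erased events of $\Sigma'$ is maximal under inclusion. Since $Z_1\ne\Sigma'$, connectivity gives $x\in Z_1\cup\{\varepsilon\}$, $y\in\Sigma'\setminus Z_1$ and $P_2\in\mathcal P$ with $P_2(x)=P_2(y)$. Let $u$ list the events of $Z_1$ once each, and put
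$$\alpha=yu,\qquad\beta=xu,\qquad\omega(p,r)=\alpha^p\beta^{r-p}.$$
Then $P_1(w_{p,r})=P_1(\alpha)^p$ and $P_2(w_{p,r})=P_2(\alpha)^r$, which gives (i).

For any $P\in\mathcal P$, we have $|P(w_{p,r})|=\mu r+\nu p$, where $\mu=|P(\beta)|\le|\Sigma|$ and $\nu=|P(y)|-|P(x)|\in\{-1,0,1\}$. If $\mu=0$, then $P$ erases $Z_1$, and by maximality it does not erase $y$. In this case the length is $p$. If $\mu>0$ and $\nu=0$, the length determines $r$. Otherwise it determines the point, by Lemma 10. This gives (ii).

An event $\sigma\notin\Sigma'$ does not occur in $D$, which gives (iii).

*Case (B).* For $1\le i\le5$, the block $B_i=ab^{10-2i}a^{2i-1}$ has length $10$ and contains $2i$ occurrences of $a$. Let $\omega(p,r)$ be a product of $r$ blocks whose indices sum to $5p$. Such a product exists because $r\le5p\le5r$.

The string $w_{p,r}$ has $10p$ occurrences of $a$ and length $10r$. So $\pi_a$ observes exactly $p$ and $\lambda$ observes exactly $r$, which gives (i) and (ii).

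Take $\sigma=b$. If $sb\in\overline D$, then $s$ has an odd number of $a$'s and a length not divisible by $10$. Every mask of $\mathcal P$ therefore distinguishes $s$ from all strings of $D$, which gives (iii). ∎

Theorems 6, 8 and 11 prove the table in Section I. All four types occur. Over $\{a,b,c\}$, the family $\{\pi_a,\pi_b\}$ has type IV, while the larger family $\{\pi_a,\pi_b,\pi_c\}$ has type I. A mask confusing only $a$ with $b$ and a mask confusing only $b$ with $c$ form a family of type II. Adding two events erased by both masks gives type III.

**Corollary 12.** *The language $\mathrm{infO}(K,L,\mathcal P)$ is regular for all $K$ and $L$ if and only if $\mathcal P$ has type I. It is decidable for all $K$ and $L$ if and only if $\mathcal P$ does not have type IV. For families of projections, the two conditions coincide.*

*Proof.* By the space hierarchy theorem, a PSPACE-hard language is not regular. The first two claims now follow from the table. In a family of projections, all edges of $H$ lie within $Z\cup\{\varepsilon\}$. A projection erasing $Z$ is then coarsest, so types II and III do not occur. ∎

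Even where membership is decidable, one cannot decide whether the least behavior stays within a given legal language.

**Corollary 13.** *Fix a family $\mathcal P$ that is not of type I. Given regular $K\subseteq K'\subseteq L$, it is undecidable whether some prefix-closed language between $K$ and $K'$ is $\mathcal P$-observable wrt $L$.*

*Proof.* The question is whether $\mathrm{infO}(K,L,\mathcal P)\subseteq K'$.

The first construction of Theorem 8 works for both types II and III, and it is effective for every deterministic linear bounded automaton. Assume that no initial configuration is accepting, and let $K'$ be $L$ without the strings $[x,x]\sigma$ with $x$ initial. The inclusion holds exactly when the automaton accepts nothing, which is undecidable [12].

For type IV, use Theorem 11 with $K'=L\setminus\{w_{p,r}\sigma\}$ for $(p,r)\in E\setminus E_0$. ∎

## VI. Conclusion

With one mask, equation (3) removes the plant from the computation of the infimal observable superlanguage. Its analogue fails for every family outside type I. For such a family the language wrt $\Sigma^*$ still has at most $2^n-1$ states, while the language wrt a regular plant can be complete for PSPACE, EXPTIME or RE. Applying the one-mask algorithm to the masks in turn then need not terminate. Even wrt $\Sigma^*$, its first round can be nonelementary when the number of masks and the alphabet grow.

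For families containing every $\pi_a$, we proved regularity but gave no procedure for computing the bounds $n_a$. We also did not treat supervisors with different sets of controllable events, or restrictions on the plant such as those recently used to make observation consistency decidable [9].
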